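# Sampled-Data Observer Design for Nonlinear Kuramoto-Sivashinsky and Navier-Stokes Systems with One Scalar Output and a Small Probing Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a known probing input of arbitrarily small amplitude removes two restrictions of sampled-data observer design: the modal detectability condition and the Maximum Allowable Sampling Period (MASP). We consider the nonlinear Kuramoto-Sivashinsky (K-S) equation with Neumann boundary conditions and bounded forcing, probed through the first cosine mode. The anti-diffusion coefficient and the bound on the sampling gaps are arbitrary. The kernel of the single non-local output need only have non-zero mean, which is also necessary. We obtain a global observer with any prescribed exponential rate and with an Input-to-Output Stability (IOS) estimate for measurement noise and bounded modeling errors. The same result is proved for the 2-D Navier-Stokes equations on the torus, probed through four Fourier modes, with any non-constant continuous polynomial output, such as the pressure at one point or the kinetic energy. The probing signal can be drawn at random. The observer solves finite-dimensional least-squares problems, and the bounds on its parameters are not explicit.

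## 1 Introduction

An observer for a Partial Differential Equation (PDE) has to recover an infinite-dimensional state from a few sensors which are read at discrete times. Two questions arise in every design: which sensors can be used, and how often must they be read?

For linear K-S systems with one non-local output, Karafyllis and Ahmed-Ali [1] gave a design based on the inter-sample predictor of [2,3]. It needs a detectability condition on the unstable modes and sampling gaps below an explicit MASP. The authors note that terms with a small Lipschitz constant can be added. The K-S equation itself, whose quadratic term produces chaotic solutions, lies outside this range.

The results for nonlinear K-S and Navier-Stokes (N-S) systems fall into three groups. Designs which are valid for large states use a number of measurements that grows with the instability of the system [4,5,6]. Local designs work near an equilibrium [7,8]. The third group concerns determining functionals. Four suitably placed nodes determine the asymptotic behavior of periodic K-S solutions [9]. Closest to the present work, Kalantarov, Kostianko and Zelik [10] used a Takens theorem with small delays to show that one generic polynomial functional is determining for a class of autonomous dissipative PDEs with finitely many equilibria. A generic statement gives no information on a prescribed sensor, and natural sensors do fail (see Example 1).

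In the present contribution we use the known input, which cancels from the error equation in the linear theory. In the nonlinear equation it changes the flow that transports the error, and in this way it brings every component of the error to the sensor. With an arbitrarily small probing signal and one scalar output we obtain an observer that:

(i) converges from all initial conditions, at any prescribed exponential rate;

(ii) accepts every kernel with non-zero mean for K-S, and every non-constant continuous polynomial output for N-S on the 2-D torus;

(iii) accepts irregular sampling schedules with an arbitrarily large known bound on the gaps;

(iv) satisfies an IOS estimate for noise and bounded modeling errors.

For K-S we also prove that, for almost every probing signal, the noise-free samples determine the initial state. To our knowledge, no global exponential observer with one prescribed scalar output was available for either equation for all values of its parameter, even with continuous measurements.

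Several ideas are taken from earlier work. Inputs which distinguish all distinguishable states of a finite-dimensional analytic system are due to Sussmann [11]; see [12] for their use in output feedback. Enlarging a control space by fast oscillations is the method of Agrachev and Sarychev [13], and the four N-S modes are those of [14]. Random series inputs are combined with analyticity in [15]. Iterated coverings come from the theory of exponential attractors [16]. The observer is a cycled variational estimator [17], and detectability inequalities are the standard tool for analyzing such estimators [18].

Two steps are new. First, one sample of the given sensor detects any fixed error with probability one (Lemmas 4 and 5). Second, a single random input works for all pairs of states at once, with a linear estimate (Proposition 2). Neither step uses an inertial manifold or any information on the attractor.

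**Notation**

∗ $u[t]$ is the profile of $u$ at time $t$. The inner product and norm of $L^2$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. Solutions are understood in the mild sense, i.e., through the variation of constants formula.

∗ For functions on $(0,h)$ with values in a Hilbert space $Y$, "$g_n\rightharpoonup g$ in $Y$" means that $g_n$ is bounded in $L^\infty(0,h;Y)$ and converges to $g$ weakly in $L^2(0,h;Y)$.

∗ A continuous polynomial on a Hilbert space is a finite sum of bounded multilinear forms evaluated on the diagonal.

∗ $C$ denotes constants which may change from line to line.

## 2 System Description and Assumptions

We study the system

$$u_t=-u_{xxxx}-qu_{xx}-\tfrac12u_x^2+f+d+v(t)\cos(\pi x),\qquad x\in(0,1),\tag{1}$$

$$u_x=u_{xxx}=0\quad\text{at } x=0,1,\tag{2}$$

$$y(t_j)=\Psi(u[t_j])+\xi(t_j).\tag{3}$$

Here $q\in\mathbb R$, $f$ is a known input, $d$ is an unknown modeling error, $\xi$ is the measurement noise and $v$ is the scalar probing signal.

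Let $F,T>0$ be given. The inputs $f,d$ are *admissible* if their norms in $L^\infty(\mathbb R_+;L^2)$ are at most $F$. A schedule $\{t_j\}$ is *admissible* if $t_0=0$, $0<t_{j+1}-t_j\le T$ and $t_j\to+\infty$.

Let $\phi_0=1$, $\phi_n=\sqrt2\cos(n\pi x)$ and $\mu_n=n^2\pi^2(q-n^2\pi^2)$. Let $\mathcal H^s$ be the space of series $\sum u_n\phi_n$ with finite norm $\big(\sum\max(1,n\pi)^{2s}u_n^2\big)^{1/2}$. The state space is $X=\mathcal H^1=H^1(0,1)$, and its norm is written $\|\cdot\|$. We also set

$$Z=\mathcal H^2,\qquad |u|_*=\|u_x\|_2,\qquad G_Nu=\sum_{n=0}^Nu_n\phi_n .$$

The main example of (3) is the non-local output $\Psi(u)=\langle c,u\rangle$ with $c\in L^2(0,1)$. Our only assumption is the following.

**(A):** *$\Psi$ is a bounded linear functional on $Z$ with $\Psi(\phi_0)\ne0$.*

For a non-local output, Assumption (A) means $\int_0^1c(x)dx\neq0$. It also holds for $\Psi(u)=u(x_0)$ at every $x_0\in[0,1]$. The condition $\Psi(\phi_0)\ne0$ is necessary: without it, the solutions $u$ and $u+1$ have the same output for every input.

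## 3 Sampled-Data Observer Design

We start with a standard dissipativity estimate.

**Proposition 1:** *There exists $C_q\ge1$, depending only on $q$, with the following property. For every $u_0\in X$ and every total forcing $g=f+d+v\cos(\pi x)\in L^\infty(\mathbb R_+;L^2)$, problem (1), (2) has a unique solution $u\in C^0(\mathbb R_+;X)$ with $u[0]=u_0$, and*

$$|u[t]|_*\le e^{-t}|u_0|_*+C_q+\operatorname*{ess\,sup}_{s\ge0}\|g[s]\|_2 .\tag{4}$$

The observer uses only some of the samples. Let $\tau_0=0$ and let $\tau_{j+1}$ be the first sampling time which is not smaller than $\tau_j+T$. Then $T\le\tau_{j+1}-\tau_j\le2T$. Given an amplitude $\varepsilon>0$, the probing signal is

$$v(t)=\varepsilon\sum_{l=1}^\infty2^{-l}\alpha_{j,l}\sin\frac{l\pi(t-\tau_j)}{2T},\qquad t\in[\tau_j,\tau_{j+1}).\tag{5}$$

The coefficients $\alpha_{j,l}\in[-1,1]$ are known to the observer. Unless stated otherwise, they are independent and uniformly distributed. Notice that $|v|\le\varepsilon$. We set $\varrho=C_q+2F+\varepsilon$.

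The observer has three parameters: a window length $m$, a weight $r>0$ and a number of modes $N$. Let $s_k=\tau_{km}$, and call $[s_k,s_{k+1}]$ window $k$. Let $\Phi_k(t,x)$ be the solution at time $t$ of the model, i.e., of (1), (2) with $d=0$, which equals $x\in X$ at time $s_k$. The observer is

$$\hat u[t]=\Phi_k(t,\hat u[s_k]),\qquad t\in[s_k,s_{k+1}),\tag{6}$$

$$\hat u[s_{k+1}]=\Phi_k(s_{k+1},\hat u[s_k]+z_k),\tag{7}$$

where $z_k$ is any minimizer over $\{z\in G_NX:\ |z|_*\le4\varrho\}$ of

$$J_k(z)=\|z\|^2+r^2\sum_{j=km+1}^{(k+1)m}\big|\Psi\big(\Phi_k(\tau_j,\hat u[s_k]+z)\big)-y(\tau_j)\big|^2 .\tag{8}$$

A minimizer exists, because $J_k$ is continuous and coercive on a closed finite-dimensional set. The size of the perturbations is measured by

$$\Theta(t)=\max_{t_j\le t}|\xi(t_j)|+\operatorname*{ess\,sup}_{s\le t}\|d[s]\|_2 .$$

**Theorem 1:** *Suppose that Assumption (A) holds, and let $q\in\mathbb R$ and $T,F,\varepsilon,\sigma>0$ be arbitrary. Choose first an even $m$, then $r$, then $N$ sufficiently large. Then there exist constants $\bar\gamma$ and $\bar M(R)$, $R>0$, such that the following properties hold for every fixed admissible $f$ and every fixed admissible schedule.*

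**(P1)** *There exist random variables $M(R)$ and $\gamma(t)$, determined by the coefficients in (5), with*

$$\mathbb E\,M(R)^2\le\bar M(R)^2,\qquad \mathbb E\,\gamma(t)^2\le\bar\gamma^2,$$

*such that for all $u_0,\hat u_0\in X$ with $|u_0|_*,|\hat u_0|_*\le R$, every $\xi$, every admissible $d$ and all $t\ge0$,*

$$\|\hat u[t]-u[t]\|\le M(R)e^{-\sigma t}\big(\|\hat u_0-u_0\|+\Theta(t)\big)+\gamma(t)\Theta(t).\tag{9}$$

**(P2)** *There is a choice of the coefficients, depending on $f$ and the schedule, for which (9) holds with $M(R)=\bar M(R)$ and $\gamma(t)\equiv\bar\gamma$. If $t_j=jT$ and $f$ is $T$-periodic in time, then drawing the coefficients of the first window and repeating them periodically gives such a choice with probability at least $1-100^{-m}$.*

**Remarks on Theorem 1:**

**(a)** There is no MASP, and no relation is required between $q$, $T$, $\varepsilon$ and $\sigma$. When $\xi=0$ and $d=0$, almost every probing signal gives exponential convergence for all initial conditions simultaneously. The gain $\gamma$ does not depend on the initial conditions.

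**(b)** In (P1), the input $f$ and the schedule need not be known in advance, but they must not depend on the random coefficients. Otherwise $f$ could cancel the probing term. The initial conditions, the noise and the modeling error may depend on the coefficients.

**(c)** The thresholds for $m,r,N$ come from a compactness argument and are not explicit. The gain must be expected to be large when $\varepsilon$ is small or when $q,T,\sigma$ are large. Problem (8) is finite-dimensional but in general not convex. Thus Theorem 1 identifies the sensors and schedules that can be used, but makes no claim of numerical efficiency.

Theorem 1 rests on the following detectability inequality.

**Proposition 2:** *Suppose that Assumption (A) holds, and let $R\ge1$ and $\theta\in(0,1)$. For every sufficiently large even $m$ there exists $\Gamma>0$ with the following property. For every admissible $f$, every admissible schedule and every $k$, there is an event $\Omega_k$, determined by the coefficients of window $k$, with $\mathbb P(\Omega_k)\ge1-\theta^m$, on which*

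$$\|u[s_{k+1}]-\tilde u[s_{k+1}]\|\le\theta^m\|u[s_k]-\tilde u[s_k]\|+\Gamma\max_{km<j\le(k+1)m}\big|\Psi(u[\tau_j])-\Psi(\tilde u[\tau_j])\big|\tag{10}$$

*for all solutions $u,\tilde u$ of the model with $|u[s_k]|_*,|\tilde u[s_k]|_*\le R$.*

The law of the probing signal does not depend on $\sigma$. This leads to exact observability on the whole state space.

**Theorem 2:** *Suppose that Assumption (A) holds. Fix $q\in\mathbb R$, $\varepsilon>0$, an admissible $f$ and an admissible schedule, and let $d=0$. Then, with probability one, the map $u_0\mapsto(\Psi(u[t_j]))_{j\ge0}$ is injective on $X$.*

**Example 1:** Take $c(x)=x$, the kernel used in the example of [1], and let $q\ge4\pi^2$. Suppose first that $f,d,\xi,v$ all vanish. Let $u^\pm$ be the solutions with initial conditions $\pm a\phi_2$, where $a>0$.

Their cosine series are 1-periodic in $x$, and $u^-(t,x)=u^+(t,x+\frac12)$. Both are symmetric about $x=\frac12$, so that $\langle c,u^\pm\rangle=\frac12\int_0^1u^\pm dx$. Hence the two outputs coincide for all $t$.

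Any observer which satisfies (9) and starts from $\hat u_0=0$ would therefore give

$$\|u^+[t]-u^-[t]\|\le2aMe^{-\sigma t}\|\phi_2\| .$$

Dividing by $a$ and letting $a\to0$, we get $e^{\mu_2t}\le Me^{-\sigma t}$ for all $t$. This is false, since $\mu_2\ge0$.

So without probing no observer satisfies (9), even with continuous measurements. For the linear equation no input helps either, because $\langle c,\phi_2\rangle=0$ and the difference of two solutions does not depend on the input. When both the nonlinearity and the probing are present, Theorem 1 applies for every $q$, $T$ and $\varepsilon$. It even applies to $c\equiv1$, which is orthogonal to every non-constant mode.

## 4 The Navier-Stokes Case

Let $u$ now be the vorticity of an incompressible flow on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, with velocity $V(u)=(-\partial_2,\partial_1)\Delta^{-1}u$. All functions have zero mean. The system is

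$$u_t=\nu\Delta u-V(u)\cdot\nabla u+f+d+\sum_{i=1}^4v_i(t)b_i,\tag{11}$$

with output (3). The profiles $b_i$ are $\cos x_1$, $\sin x_1$, $\cos(x_1+x_2)$ and $\sin(x_1+x_2)$. The signals $v_i$ are independent copies of (5).

Let $\phi_j=e^{\mathrm ij\cdot x}$ for $j\in\mathbb Z^2\setminus\{0\}$, and normalize the measure so that these functions are orthonormal. Let $\mathcal H^s$ be the space of real series $\sum u_j\phi_j$ with finite norm $\big(\sum|j|^{2s}|u_j|^2\big)^{1/2}$. We take

$$X=\mathcal H^0,\qquad Z=\mathcal H^{1/4},\qquad \|u\|=|u|_*=\|u\|_2,$$

and $G_N$ is the projection on the modes with $|j|\le N$.

Equation (11) is globally well posed in $X$ (see [19, Chapter III]). For a total forcing $g$, the enstrophy identity gives

$$\|u[t]\|\le e^{-\nu t}\|u_0\|+\nu^{-1}\operatorname*{ess\,sup}_{s\ge0}\|g[s]\|_2 .\tag{12}$$

We use the observer (6)-(8) with $\varrho=1+\nu^{-1}\big(2F+\varepsilon\sum_i\|b_i\|_2\big)$. Assumption (A) is replaced by the following.

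**(B):** *$\Psi$ is a non-constant continuous polynomial on $Z$.*

For $u\in Z$ the velocity belongs to $H^{5/4}(\mathbb T^2)$, which is an algebra of continuous functions. Therefore Assumption (B) holds for any non-zero non-local output, for one velocity component at any point, for the zero-mean pressure at any point, and for the kinetic energy.

**Theorem 3:** *Suppose that Assumption (B) holds, and let $\nu,T,F,\varepsilon,\sigma>0$ be arbitrary. Then the conclusions of Theorem 1 and Proposition 2 hold for system (11), (3).*

## 5 Proofs

Both systems have the form

$$\dot u=Lu-B(u,u)+g,\tag{13}$$

with the following data.

| | K-S | N-S |
|---|---|---|
| $L$ | $L\phi_n=\mu_n\phi_n$ | $\nu\Delta$ |
| $B(u,w)$ | $\frac12u_xw_x$ | $\frac12\operatorname{div}(wV(u)+uV(w))$ |
| $Y$ | $\mathcal H^{-1}$ | $\mathcal H^{-3/2}$ |
| $K$ | the constants | $\{0\}$ |
| $\mathcal B$ | $\operatorname{span}\{\cos\pi x\}$ | $\operatorname{span}\{b_1,\dots,b_4\}$ |

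The elements of $\bigcup_NG_NX$ will be called trigonometric polynomials. We use three facts.

**(F1)** We have $Z\subset X\subset L^2\subset Y$ and $\|\cdot\|\le\|\cdot\|_Z$, and the first embedding is compact. On bounded time intervals,

$$\|e^{tL}\|_{X\to X}\le C,\qquad\|e^{tL}\|_{Y\to Z}\le Ct^{-7/8}.$$

For $t>0$, $\|(I-G_N)e^{tL}\|_{Y\to Z}\to0$ as $N\to\infty$. All this is read from the eigenvalues of $L$.

**(F2)** $B$ is symmetric and $\|B(u,w)\|_Y\le C|u|_*|w|_*$. For K-S this follows from $L^1\subset\mathcal H^{-1}$. For N-S it follows from $H^1\subset L^4$ and $L^{4/3}\subset H^{-1/2}$. Moreover, $LK=\{0\}$ and $|u|_*$ is the distance from $u$ to $K$ in $X$.

**(F3)** The functional $\bar\Psi(u,\tilde u)=\int_0^1D\Psi(\tilde u+s(u-\tilde u))\,ds\in Z^*$ satisfies

$$\Psi(u)-\Psi(\tilde u)=\bar\Psi(u,\tilde u)(u-\tilde u).$$

It is polynomial in $(u,\tilde u)$, and for K-S it equals $\Psi$. In both cases it is unchanged when elements of $K$ are added to $u$ or $\tilde u$.

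**Proof of Proposition 1:** We follow the argument of [20]. By (F1), (F2) and the contraction principle, a unique solution exists as long as $|u|_*$ remains bounded. Since $g-B(u,u)$ is bounded in $Y$, the solution is locally in $L^2(\mathcal H^3)\cap H^1(\mathcal H^{-1})$. This justifies the energy identity below.

Let $A=2+(|q|+2)^2/4$. Choose $\chi\in C_c^\infty(0,1/A)$ with $\chi\ge0$ and $\int\chi=1$, and set

$$\psi(x)=2A\int_0^x(1-\chi(s))ds,\qquad k=\psi^{(4)}+q\psi''+\psi\psi',\qquad z=u_x-\psi .$$

Both $\psi$ and $\psi''$ vanish at $x=0,1$. Differentiating (1) in $x$ and testing with $z$, we get

$$\tfrac12\tfrac{d}{dt}\|z\|_2^2=-\|z_{xx}\|_2^2+q\|z_x\|_2^2-A\|z\|_2^2+A\!\int_0^1\!\chi z^2dx-\langle g,z_x\rangle-\langle k,z\rangle .$$

Since $z(x)^2\le x\|z_x\|_2^2$, we have $A\int\chi z^2\le\|z_x\|_2^2$. The last two terms are at most $\|z_x\|_2^2+\|z\|_2^2+\frac14(\|g\|_2^2+\|k\|_2^2)$. Finally, $\|z_x\|_2^2\le\|z\|_2\|z_{xx}\|_2$ gives

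$$(|q|+2)\|z_x\|_2^2\le\|z_{xx}\|_2^2+(A-2)\|z\|_2^2 .$$

Hence $\frac12\frac d{dt}\|z\|_2^2\le-\|z\|_2^2+\frac14(\|g\|_2^2+\|k\|_2^2)$. This yields global existence and (4) with $C_q=1+2\|\psi\|_2+\|k\|_2$. ◁

For $a\in L^\infty(0,h;X)$, let $U_a(t)$ be the solution operator of

$$\dot w=Lw-B(a,w).\tag{14}$$

If $u,\tilde u$ solve (13) with the same $g$, then

$$u[t]-\tilde u[t]=U_{u+\tilde u}(t)\big(u[0]-\tilde u[0]\big).$$

We will also apply $U_{u+\tilde u}$ to vectors which are unrelated to $u[0]-\tilde u[0]$.

Suppose that $|a|_*,|\tilde a|_*\le A$ on $[0,h_1]$. Then (F1), (F2) and the singular Gronwall inequality [21, Lemma 7.1.1] give, for $t\in[0,h_1]$ and $h\in[T,h_1]$,

$$\|U_a(t)\|_{X\to X}+\|U_a(h)\|_{X\to Z}\le C,\qquad\|U_a(h)-U_{\tilde a}(h)\|_{X\to Z}\le C\operatorname*{ess\,sup}\|a-\tilde a\|,\tag{15}$$

where $C$ depends on $A,T,h_1$. The same argument has two further consequences for solutions of (13) with bounded $|u|_*$ and $\|g\|_2$. The state $u[h]$ is bounded in $Z$ modulo $K$. Adding an admissible $d$ to the forcing changes $u[t]$ by at most $C\operatorname{ess\,sup}_{s\le t}\|d[s]\|_2$ in $Z$.

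We next prove five lemmas, each valid for both systems.

**Lemma 1:** *Let $D_n\in C^0([0,h];X)$ solve $\dot D_n=LD_n+g_n+\tilde g_n$. Suppose that $D_n[0]\to0$ weakly in $X$, $g_n\rightharpoonup0$ in $Y$, and $\|\tilde g_n\|_Y\le C\|D_n\|(1+\|D_n\|)$. Then*

$$D_n\text{ is bounded in }C^0([0,h];X),\qquad D_n\to0\text{ in }C^0([\tau,h];Z)\text{ for all }\tau>0.\tag{16}$$

*In particular, (16) holds in the following two cases.*

*(i) $D_n=u_n-u$, where $u_n,u$ solve (13) on $[0,h]$, and the initial conditions and forcings of $u_n$ converge to those of $u$, weakly in $X$ and in the sense $\rightharpoonup$ in $Y$, respectively.*

*(ii) $D_n=U_{a_n}(\cdot)w_n-U_a(\cdot)w$, where $a_n\rightharpoonup a$ in $X$ and $w_n\to w$ weakly in $X$.*

**Proof:** Let $D_n^0[t]=e^{tL}D_n[0]+\int_0^te^{(t-s)L}g_n[s]ds$. This sequence is bounded in $C^0([0,h];X)$. By (F1) and dominated convergence, $(I-G_N)D_n^0\to0$ in $C^0([\tau,h];Z)$ as $N\to\infty$, uniformly in $n$. For fixed $N$, the functions $G_ND_n^0$ are equi-Lipschitz and tend to zero pointwise, hence uniformly. So $D_n^0$ satisfies (16), and therefore $D_n^0\to0$ in $L^9(0,h;X)$.

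The function $\zeta_n=\|D_n-D_n^0\|_Z$ is continuous and vanishes at $t=0$. As long as $\zeta_n\le1$, Hölder's inequality gives

$$\zeta_n(t)\le C\|D_n^0\|_{L^9(0,h;X)}+C\int_0^t(t-s)^{-7/8}\zeta_n(s)ds .$$

The singular Gronwall inequality shows that, for large $n$, the value 1 is never reached, and that $\sup\zeta_n\to0$. This proves (16).

In case (i), take $\tilde g_n=-B(2u+D_n,D_n)$. In case (ii), take $g_n=-B(a_n-a,U_aw)$ and $\tilde g_n=-B(a_n,D_n)$. ◁

For N-S, writing $k\wedge j=k_1j_2-k_2j_1$, we have

$$B(\phi_k,\phi_j)=\beta(k,j)\phi_{k+j},\qquad\beta(k,j)=\tfrac12(k\wedge j)\big(|k|^{-2}-|j|^{-2}\big).\tag{17}$$

We set $\beta=0$ if one of its arguments is zero. Thus $\beta(k,j)\ne0$ exactly when $k\wedge j\ne0$ and $|k|\ne|j|$.

**Lemma 2:** *Let $E_0=K+\mathcal B$ and $E_{n+1}=E_n+\operatorname{span}B(E_n,E_n)$. Each $E_n$ is finite-dimensional, and $\bigcup_nE_n$ is the space of all trigonometric polynomials.*

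**Proof:** By induction, each $E_n$ is a finite-dimensional space of trigonometric polynomials. For K-S let $\zeta=\cos\pi x$. Then

$$B(\zeta,\zeta^n)=\tfrac12n\pi^2(\zeta^{n-1}-\zeta^{n+1}),$$

so $E_n$ contains $1,\zeta,\dots,\zeta^{n+1}$.

For N-S, let $\mathcal J$ be the set of all $j$ such that $\phi_j$ lies in the complexification of $\bigcup E_n$. It contains $\pm(1,0)$ and $\pm(1,1)$, and hence $\pm(0,1)$ by (17). From any $j\in\mathcal J$ with $|j|>1$, (17) allows a unit step in any coordinate direction which is not parallel to $j$. So all unit steps are allowed from points off the axes, and an axis can be crossed wherever $|j|\ge2$. Such steps lead from $(1,1)$ to every $j$ with $|j|>1$. ◁

**Lemma 3:** *Let $h>0$, $w\in X$ and $\ell\in Z^*$, with $\ell(\phi_0)\ne0$ for K-S and $\ell\ne0$ for N-S. If $\ell(U_a(h)w)=0$ for every step function $a$ whose values are trigonometric polynomials, then $w=0$.*

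**Proof:** Take $a=\lambda_1\mathbf 1_{I_1}\varphi_1+\lambda_2\mathbf 1_{I_2}\varphi_2$, where $I_1,I_2$ are small intervals around points $t_1<t_2$ of $(0,h)$. Iterate the variation of constants formula, take the coefficients of $\lambda_1$ and of $\lambda_1\lambda_2$, and shrink the intervals. For all trigonometric polynomials $\varphi_1,\varphi_2$ we obtain

$$\ell\big(e^{(h-t_1)L}B(\varphi_1,e^{t_1L}w)\big)=0,\tag{18}$$

$$\ell\Big(e^{(h-t_2)L}B\big(\varphi_2,e^{(t_2-t_1)L}B(\varphi_1,e^{t_1L}w)\big)\Big)=0 .\tag{19}$$

*The K-S case.* Put $W=e^{hL/2}w$ and $\vartheta=\sum_ne^{\mu_nh/2}\ell(\phi_n)\phi_n$. Both are entire functions of $x$, and $\vartheta\ne0$. With $t_1=h/2$ and $\varphi_1=\phi_n$, equation (18) says that $\vartheta W'$ is orthogonal to $\sin(n\pi x)$ for all $n\ge1$. So $\vartheta W'=0$, and therefore $W'=0$. It follows that $w$ is constant. Then $\ell(w)=\ell(U_0(h)w)=0$ gives $w=0$.

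*The N-S case.* By bilinearity, (19) holds for $\varphi_1=\phi_k$ and $\varphi_2=\phi_l$. It reads

$$\sum_jw_j\,\beta(k,j)\,\beta(l,j+k)\,\ell(\phi_{j+k+l})\,e^{-\nu\left(t_1|j|^2+(t_2-t_1)|j+k|^2+(h-t_2)|j+k+l|^2\right)}=0 .$$

The exponent is $-\nu h|j|^2+O(|j|)$, locally uniformly in $(t_1,t_2)\in\mathbb C^2$. So the series is an entire function of $(t_1,t_2)$, and it vanishes identically. For imaginary $t_1,t_2$ it is an absolutely convergent Fourier series with frequencies

$$\nu\big(2j\cdot k+|k|^2,\ \ 2j\cdot l+2k\cdot l+|l|^2\big).$$

If $k\wedge l\ne0$, distinct $j$ give distinct frequencies. In that case

$$w_j\,\beta(k,j)\,\beta(l,j+k)\,\ell(\phi_{j+k+l})=0\quad\text{for all }j.\tag{20}$$

Suppose that $w\ne0$. Choose $n\ne0$ with $\ell(\phi_n)\ne0$. Since $w_{-j}=\overline{w_j}$, there is $j\ne n$ with $w_j\ne0$. Choose $k\in\mathbb Z^2$ such that

$$k\wedge(n-j)\ne0,\quad k\wedge j\ne0,\quad|k|\ne|j|,\quad n\wedge(j+k)\ne0,\quad2n\cdot(j+k)\ne|n|^2 .$$

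This is possible, because only four lines and a circle are excluded. For $l=n-j-k$ we then have $k\wedge l\ne0$, and all four factors in (20) are non-zero. This is a contradiction. ◁

Fix $h>0$, $f\in L^\infty(0,h;L^2)$ and $u_0,\tilde u_0,w\in X$. For $g\in L^\infty(0,h;L^2)$, let $u,\tilde u$ solve (13) with forcing $f+g$ and initial conditions $u_0,\tilde u_0$. Define

$$\mathcal F(g)=\bar\Psi(u[h],\tilde u[h])\,U_{u+\tilde u}(h)w .\tag{21}$$

By Lemma 1, $g_n\rightharpoonup g$ in $Y$ implies $\mathcal F(g_n)\to\mathcal F(g)$.

Moreover, $\mathcal F$ is real analytic on every finite-dimensional affine space of inputs. Indeed, the integral equations for $(u,\tilde u,U_{u+\tilde u}w)$ in $C^0([0,h];X)^3$ are polynomial and have a unique solution for every $g$. Their linearization is the identity plus a Volterra operator with a weakly singular kernel, so it is invertible and the analytic implicit function theorem applies. By (F1), the values at time $h$ are analytic in $Z$ as well.

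**Lemma 4:** *If $w\ne0$, then $\mathcal F$ does not vanish identically on $L^\infty(0,h;\mathcal B)$.*

**Proof:** Suppose that it does. A forcing with values in $K$ only adds elements of $K$ to $u$ and $\tilde u$. Hence $\mathcal F=0$ on $L^\infty(0,h;E_0)$.

*Step 1: enlarging the input space.* Assume that $\mathcal F=0$ on $L^\infty(0,h;E)$, where $E$ is one of the spaces of Lemma 2. Take $g\in L^\infty(0,h;E)$, elements $\varphi_1,\dots,\varphi_I\in E$ and functions $\chi_1,\dots,\chi_I\in C_c^1(0,h)$. Set

$$\eta_n[t]=\sqrt2\sum_{i=1}^I\chi_i(t)\sin(i\,n\,t)\varphi_i,\qquad\bar B[t]=\sum_{i=1}^I\chi_i(t)^2B(\varphi_i,\varphi_i).$$

Then $\eta_n\rightharpoonup0$ in $X$ and $B(\eta_n,\eta_n)\rightharpoonup\bar B$ in $Y$.

Let $u_n$ correspond to the $E$-valued input $g+\dot\eta_n$, and let $u$ correspond to the input $g-\bar B$. The function $D_n=u_n-\eta_n-u$ satisfies the hypotheses of Lemma 1 with

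$$g_n=L\eta_n-2B(u,\eta_n)+\bar B-B(\eta_n,\eta_n),\qquad\tilde g_n=-B(2u+2\eta_n+D_n,D_n).$$

Since $\eta_n[h]=0$, we get $u_n\rightharpoonup u$ in $X$ and $u_n[h]\to u[h]$ in $Z$. The same holds for $\tilde u_n$. By Lemma 1(ii),

$$\mathcal F(g-\bar B)=\lim_{n\to\infty}\mathcal F(g+\dot\eta_n)=0 .$$

Rescaling the functions $\chi_i$, we obtain

$$\mathcal F\Big(g+\sum_i\lambda_i\chi_i^2B(\varphi_i,\varphi_i)\Big)=0$$

for all $\lambda_i\le0$. By analyticity this holds for all real $\lambda_i$.

Every function in $C_c^1(0,h)$ is a difference of two squares of such functions, and the vectors $B(\varphi,\varphi)$ span the same space as $B(E,E)$. By continuity, $\mathcal F=0$ on $L^\infty(0,h;E+\operatorname{span}B(E,E))$. Induction and Lemma 2 now give

$$\mathcal F=0\quad\text{on }L^\infty(0,h;G_NX)\text{ for every }N.\tag{22}$$

*Step 2: prescribing $u+\tilde u$.* Consider a path

$$a[t]=a^0[t]+\chi(t)e^{tL}(u_0+\tilde u_0),\tag{23}$$

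where $a^0$ is a $C^1$ function with values in some $G_NX$, $a^0[0]=0$, $\chi\in C^1([0,h])$ and $\chi(0)=1$. Let $p[t]=U_a(t)(u_0-\tilde u_0)$. Then $u=(a+p)/2$ and $\tilde u=(a-p)/2$ start from $u_0$ and $\tilde u_0$. Substitution shows that they solve (13) with the same forcing

$$g^*=\tfrac12\big(\dot a^0-La^0+\dot\chi e^{tL}(u_0+\tilde u_0)\big)+\tfrac14\big(B(a,a)+B(p,p)\big)\in C^0([0,h];Y).$$

We have $f+G_N(g^*-f)\rightharpoonup g^*$ in $Y$ as $N\to\infty$. Hence (22) and Lemma 1 give

$$\bar\Psi\Big(\frac{a[h]+p[h]}2,\frac{a[h]-p[h]}2\Big)U_a(h)w=0 .\tag{24}$$

*Step 3: reduction to a linear sensor.* Let $a$ now be a step function as in Lemma 3, and let $\varphi$ be a trigonometric polynomial. There are paths $a_n$ of the form (23) with $a_n\rightharpoonup a$ in $X$ and $a_n[h]=2\varphi$. They are obtained by modifying $a$ near $0$, near $h$ and near its jumps.

Set $p=U_a(h)(u_0-\tilde u_0)$ and define the polynomial $P(\varphi)=D\Psi(\varphi)U_a(h)w$. Passing to the limit in (24), we get

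$$\int_{-1/2}^{1/2}P(\varphi+sp)\,ds=0 .$$

By density this holds for all $\varphi\in Z$. The left side is a polynomial in $\varphi$ with the same leading homogeneous part as $P$. Therefore $P=0$.

For K-S take $\ell=\Psi$. For N-S take $\ell=D\Psi(\varphi)$ at a fixed point $\varphi$ where this derivative is not zero. Then $\ell(U_a(h)w)=0$ for every step function $a$. Lemma 3 gives $w=0$, a contradiction. ◁

In the next lemma, $g$ is the random probing term on $[0,2T]$, given by the series (5) with $\tau_j=0$.

**Lemma 5:** *For all $R,\rho,p>0$ there exists $\delta>0$ such that*

$$\mathbb P\big(\|U_{u+\tilde u}(h)w\|\ge\rho\ \text{ and }\ |\mathcal F(g)|\le\delta\big)\le p\tag{25}$$

*whenever $h\in[T,2T]$, $|u_0|_*,|\tilde u_0|_*\le R$, $\|w\|\le1$ and $f$ is admissible.*

**Proof:** We first show that, for fixed data with $w\ne0$,

$$\mathbb P(\mathcal F(g)=0)=0 .\tag{26}$$

Write $g=\sum_l\alpha_lg_l$, where $g_1,g_2,\dots$ enumerate the deterministic functions in the series. Every element of $L^\infty(0,h;\mathcal B)$ is a $\rightharpoonup$ limit of finite combinations of the $g_l$, for instance of its Fejér means. By Lemma 4 and continuity, every realization belongs to one of the events

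$$A_k=\big\{\mathcal F\not\equiv0\text{ on }g+\operatorname{span}(g_1,\dots,g_k)\big\}.$$

The event $A_k$ depends only on the coefficients $\alpha_l$ with $l>k$. On $A_k$, $\mathcal F(g)$ is a non-zero analytic function of $(\alpha_1,\dots,\alpha_k)$, so its zero set has measure zero. Fubini's theorem gives $\mathbb P(A_k\cap\{\mathcal F(g)=0\})=0$, and (26) follows.

Suppose now that the lemma fails. Then there are data $u_{0,n},\tilde u_{0,n},w_n,f_n,h_n$ for which the event in (25) with $\delta=1/n$ has probability larger than $p$. After subtracting elements of $K$, the initial conditions are bounded in $X$. Along a subsequence, $u_{0,n},\tilde u_{0,n},w_n$ converge weakly, $f_n\rightharpoonup f$ and $h_n\to h$.

By Lemma 1 on $[0,2T]$, for every realization both quantities in (25) converge to those of the limit data. With probability at least $p$, infinitely many of the events occur. For these realizations the limit data satisfy $\|U_{u+\tilde u}(h)w\|\ge\rho$ and $\mathcal F(g)=0$. In particular $w\ne0$, which contradicts (26). ◁

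**Proof of Proposition 2 (for both systems):** By a time shift we may take $k=0$. Write $m=2n$. The first $n$ steps will reduce all pairs of states to exponentially many representatives. The last $n$ steps will test each representative.

Let $\mathcal D$ be the set of triples $\mathbf x=(u,\tilde u,\omega)\in X^3$ with $|u|_*,|\tilde u|_*\le R+\varrho$ and $\|\omega\|\le1$. Product spaces carry the maximum norm. Let $S_j$ advance $u$ and $\tilde u$ by the model from $\tau_j$ to $\tau_{j+1}$, and replace $\omega$ by $\Lambda^{-1}U\omega$. Here $U$ is the solution operator of (14) over this step with $a=u+\tilde u$.

By (15), we can fix $\Lambda\ge1$, depending on $R$ but not on $\theta$, $m$, $f$, the schedule or the coefficients, such that on $\mathcal D$

$$\|S_j\mathbf x-S_j\bar{\mathbf x}\|_{Z^3}\le\Lambda\|\mathbf x-\bar{\mathbf x}\|_{X^3},\qquad\|\Lambda^{-1}U\omega\|_Z\le\|\omega\| .\tag{27}$$

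Let $\mathcal D_0=\{\|u\|,\|\tilde u\|\le R,\ \|\omega\|\le1\}$. By (4) or (12), an orbit $\mathbf x_j=(u_j,\tilde u_j,\omega_j)$ which starts in $\mathcal D_0$ stays in $\mathcal D$. Define

$$O(\mathbf x)=\bar\Psi(u,\tilde u)\omega .$$

By (F3) and the bounds in $Z$, the function $O$ is Lipschitz for the $Z^3$ norm on the set of all such $\mathbf x_j$ with $j\ge1$. Call its Lipschitz constant $\Lambda_1$.

*Choice of constants.* Put $\lambda=\theta^2/(2\Lambda^2)$. By compactness, the ball of radius $\Lambda$ in $Z^3$ is covered by a finite number $Q$ of sets whose diameter in $X^3$ is at most $\lambda/(2\Lambda)$. Put $p=(\theta^2/(2Q))^2$.

Call step $j$ a *miss* for an orbit if

$$\omega_j\ne0,\qquad\|\omega_{j+1}\|\ge\lambda^2\|\omega_j\|,\qquad|O(\mathbf x_{j+1})|\le\delta\|\omega_j\| .$$

Apply Lemma 5 with radius $R+\varrho$ to $w=\omega_j/\|\omega_j\|$. It allows us to fix $\delta>0$ such that, for every given $\mathbf x_j\in\mathcal D$, step $j$ is a miss with probability at most $p$. Finally, let $n$ be so large that

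$$2R\,2^{-n}\le\min\big(1,\delta/(2\Lambda_1)\big).\tag{28}$$

Call $\mathbf x_0\in\mathcal D_0$ *hidden* if

$$\|\omega_{2n}\|>2\lambda^n\qquad\text{and}\qquad|O(\mathbf x_j)|<\tfrac12\delta\lambda^n\quad\text{for }n<j\le2n .$$

Let $\Omega_0$ be the event that no triple is hidden. Its complement is open in the product topology of the coefficients, so it is measurable.

*Probability of $\Omega_0$.* Fix the coefficients of the first $n$ steps. By (27), $S_j$ maps a subset of $\mathcal D$ with $X^3$ diameter at most $D$ onto a union of at most $Q$ sets with diameter at most $D\lambda/(2\Lambda)$. After $n$ steps, the image of $\mathcal D_0$ is therefore a union of at most $Q^n$ non-empty sets with diameter at most $2R(\lambda/(2\Lambda))^n$. Choose a representative $\bar{\mathbf x}_n$ in each of them. This choice does not involve the coefficients of the last $n$ steps.

Suppose that $\mathbf x_0$ is hidden, and let $\bar{\mathbf x}_n$ be the representative of $\mathbf x_n$. By (27),

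$$\|\mathbf x_j-\bar{\mathbf x}_j\|_{Z^3}\le2R\,2^{-n}\lambda^n\qquad\text{for }n<j\le2n .$$

The norms $\|\bar\omega_j\|$ are non-increasing, so (28) gives

$$\|\bar\omega_{2n}\|\ge\lambda^n,\qquad|O(\bar{\mathbf x}_{j+1})|\le\delta\lambda^n\le\delta\|\bar\omega_j\|\quad\text{for }n\le j<2n .$$

The $n$ ratios $\|\bar\omega_{j+1}\|/\|\bar\omega_j\|$ are at most 1, and their product is at least $\lambda^n$. Hence at least $n/2$ of them are at least $\lambda^2$. So the representative has at least $n/2$ misses.

The coefficients of different steps are independent. For a given representative, successive conditioning shows that a prescribed set of at least $n/2$ steps consists of misses with probability at most $p^{n/2}$. There are at most $2^n$ such sets. Summing over the representatives and applying Fubini's theorem, we get

$$1-\mathbb P(\Omega_0)\le Q^n2^np^{n/2}=\theta^m .$$

*Proof of (10) on $\Omega_0$.* Let $e=\|u[0]-\tilde u[0]\|$, which we may assume to be positive. Take $\omega_0=(u[0]-\tilde u[0])/e$. Subtracting elements of $K$ from $u[0]$ and $\tilde u[0]$ brings the triple into $\mathcal D_0$ and changes neither $\omega_j$ nor $O(\mathbf x_j)$. For the original solutions,

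$$u[\tau_j]-\tilde u[\tau_j]=e\Lambda^j\omega_j,\qquad\Psi(u[\tau_j])-\Psi(\tilde u[\tau_j])=e\Lambda^jO(\mathbf x_j).$$

The triple is not hidden. If $\|\omega_m\|\le2\lambda^n$, the left side of (10) is at most $2\lambda^n\Lambda^me\le\theta^me$. Otherwise one of the output differences is at least $\frac12\delta\lambda^ne$ in absolute value, while the left side is at most $\Lambda^me$. Thus (10) holds with $\Gamma=2\Lambda^m/(\delta\lambda^n)$. ◁

**Proof of Theorems 1 and 3:** Let $\Lambda$ be the constant in (27) for the radius $6\varrho$, and put

$$\theta=\frac{e^{-4\sigma T}}{100\Lambda^2}.$$

Take an even $m$ so large that Proposition 2 applies with this radius and this $\theta$. Require also $e^{-mT}\le1/8$ for K-S and $e^{-\nu mT}\le1/8$ for N-S. Then take $r\ge2\Gamma\theta^{-m}$.

Let $\mathcal Y_k(x)\in\mathbb R^m$ be the vector of the model outputs $\Psi(\Phi_k(\tau_j,x))$ in window $k$, and let $\mathbf y_k$ be the vector of the corresponding measurements. There is a sequence $\kappa_N\to0$, independent of $k$, $f$, the schedule and the coefficients, such that

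$$|\mathcal Y_k(x+w)-\mathcal Y_k(x)|\le\kappa_N\|w\|\quad\text{if }G_Nw=0\text{ and }|x|_*,|x+w|_*\le6\varrho .\tag{29}$$

Indeed, unit vectors $w_N$ with $G_Nw_N=0$ tend weakly to zero. Paths $a_N$ with uniformly bounded $|a_N|_*$ have, modulo $K$, a subsequence which converges in the sense $\rightharpoonup$. By Lemma 1(ii), $\|U_a(h)(I-G_N)\|_{X\to Z}$ therefore tends to zero, uniformly over such paths and over $h\in[T,2mT]$. Together with (F3), this gives (29). Take $N$ so large that $r\kappa_N\le1$.

Fix $t\ge0$. Write $\Theta=\Theta(t)$ and $e_k=\|\hat u[s_k]-u[s_k]\|$. The recursions below concern windows with $s_{k+1}\le t$.

*Step 1: the transient.* By (7) and (4) or (12),

$$|\hat u[s_{k+1}]|_*\le\tfrac18\big(|\hat u[s_k]|_*+4\varrho\big)+\varrho .$$

Hence $|\hat u[s_k]|_*\le8^{-k}R+\frac{12}7\varrho$, and likewise $|u[s_k]|_*\le8^{-k}R+\varrho$. Both are at most $2\varrho$ for $k\ge k_0$, where $k_0$ depends only on $R$ and $\varrho$.

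For $k<k_0$, (15) gives $\|z_k\|\le J_k(0)^{1/2}\le C(R)(e_k+\Theta)$, and so $e_{k+1}\le C(R)(e_k+\Theta)$. It follows that

$$\|\hat u[s]-u[s]\|\le C(R)(e_0+\Theta)\qquad\text{for }s\le\min(t,s_{k_0}).\tag{30}$$

*Step 2: one window.* Let $k\ge k_0$, $x=u[s_k]$ and $\hat x=\hat u[s_k]$. With a constant $C_1$ independent of $R$,

$$|\mathbf y_k-\mathcal Y_k(x)|\le C_1\Theta,\qquad\|u[s_{k+1}]-\Phi_k(s_{k+1},x)\|\le C_1\Theta .$$

The vector $z=G_N(x-\hat x)$ satisfies $|z|_*\le4\varrho$, and $\hat x+z-x=(I-G_N)(\hat x-x)$. By (29) and the minimality of $z_k$,

$$J_k(z_k)^{1/2}\le J_k(z)^{1/2}\le2e_k+rC_1\Theta .$$

Consequently,

$$\|\hat x+z_k-x\|\le3e_k+rC_1\Theta,\qquad|\mathcal Y_k(\hat x+z_k)-\mathcal Y_k(x)|\le\frac{2e_k}r+2C_1\Theta .$$

Notice that $|\hat x+z_k|_*\le6\varrho$. On $\Omega_k$ we apply (10). Outside $\Omega_k$ we use the Lipschitz constant $\Lambda^m$ of the window. We obtain

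$$e_{k+1}\le\rho_ke_k+C_2\Theta,\qquad\rho_k=\begin{cases}4\theta^m&\text{on }\Omega_k,\\3\Lambda^m&\text{otherwise},\end{cases}\tag{31}$$

with $C_2$ independent of $R$.

*Step 3: iteration.* Define $\rho_k$ by (31) for all $k\ge0$. These variables are independent, and

$$(\mathbb E\rho_k^2)^{1/2}\le\big(16\theta^{2m}+9\Lambda^{2m}\theta^m\big)^{1/2}\le5(\Lambda^2\theta)^{m/2}\le\tfrac12e^{-2\sigma mT}.\tag{32}$$

Write $\Pi_{i,k}=\rho_i\cdots\rho_{k-1}$, with $\Pi_{k,k}=1$. Let $t\in[s_k,s_{k+1})$. If $k\ge k_0$, then $\|\hat u[t]-u[t]\|\le C_3(e_k+\Theta)$ with $C_3$ independent of $R$, and (31) gives

$$e_k\le\Pi_{k_0,k}\,e_{k_0}+C_2\Theta\sum_{i=k_0+1}^k\Pi_{i,k}.$$

Since $t\le2mT(k+1)$, this estimate and (30) give (9) with

$$M(R)=C'(R)\sum_{i\ge k_0}e^{2\sigma mT(i-k_0)}\Pi_{k_0,i},\qquad\gamma(t)=C_3\Big(1+C_2\sum_{i=1}^k\Pi_{i,k}\Big),$$

for a sufficiently large constant $C'(R)$. If $k<k_0$, then (9) follows from (30) alone, because $M(R)\ge C'(R)$.

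By (32), independence and Minkowski's inequality, (P1) holds with

$$\bar M(R)=2C'(R),\qquad\bar\gamma=C_3(1+2C_2).$$

If the coefficients of each window $k$ are chosen in $\Omega_k$, then $\rho_k\le\frac12e^{-2\sigma mT}$ for all $k$. In this case $M(R)\le\bar M(R)$ and $\gamma(t)\le\bar\gamma$. If $t_j=jT$ and $f$ is $T$-periodic, all windows pose the same problem. It then suffices that the first window belongs to $\Omega_0$, which has probability at least $1-\theta^m\ge1-100^{-m}$. This proves (P2). ◁

**Proof of Theorem 2:** Apply Theorem 1 for every integer $\sigma\ge1$. With probability one, $M(R)$ is finite for all integers $\sigma$ and $R$. Fix such a realization.

Let $u,\tilde u$ be two solutions with the same samples. They produce the same trajectory of each observer, if the same minimizers are selected. By (9), $w=u-\tilde u$ decays faster than every exponential. We exclude this for $w[0]\ne0$ by the cone argument of inertial manifold theory (see [19]).

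The function $w=\sum w_n\phi_n$ solves (14) with $a=u+\tilde u$, and $|a|_*$ is bounded on $\mathbb R_+$ by (4). Let

$$\Xi=\|(I-G_N)w\|_2^2-\|G_Nw\|_2^2 .$$

Since $Y$ is the dual of $X$, (F2) gives $|\langle B(a,w),(I-2G_N)w\rangle|\le C\|w\|^2$, with $C$ independent of $N$ and $t$. Hence

$$\tfrac12\dot\Xi\le\sum_{n>N}\big(\mu_n+Cn^2\pi^2\big)w_n^2-\sum_{n\le N}\big(\mu_n-C\max(1,n\pi)^2\big)w_n^2 .$$

Put $\kappa=\pi^4(N+\frac12)^4$. Its distance from $\pi^4N^4$ and from $\pi^4(N+1)^4$ is of order $N^3$. So, for large $N$, the first bracket is at most $-\kappa$ and the second is at least $-\kappa$. Therefore $\dot\Xi\le-2\kappa\Xi$.

If $w[0]\ne0$, then $\Xi(0)<0$ for large $N$, and

$$\|w[t]\|_2^2\ge-\Xi(t)\ge e^{-2\kappa t}|\Xi(0)| .$$

This contradicts the decay of $w$. Hence $u[0]=\tilde u[0]$. ◁

## 6 Conclusion and Perspective

With an arbitrarily small known probing input, one sampled scalar output suffices for global exponential state estimation of the nonlinear K-S equation and of the 2-D N-S equations on the torus. The bound on the sampling gaps and the convergence rate are arbitrary. For K-S, a linear sensor can be used if and only if it does not annihilate the constants. For N-S, every non-constant continuous polynomial sensor can be used.

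The proofs of Theorems 1 and 3 use the particular equation only through (F1)-(F3), dissipativity, and Lemmas 2 and 3. They therefore carry over to other quadratic parabolic systems for which these facts can be verified.

Three problems remain open: explicit bounds for the noise gain in terms of $\varepsilon$, $T$ and the instability parameter; a recursive update that replaces the minimization (8); and probing through the boundary or through a small part of the domain.

## References

[1] I. Karafyllis and T. Ahmed-Ali, "Sampled-Data Observer Design for Linear Kuramoto-Sivashinsky Systems with Non-Local Output", arXiv:2212.01752.

[2] I. Karafyllis and C. Kravaris, "From Continuous-Time Design to Sampled-Data Design of Observers", *IEEE Transactions on Automatic Control*, 54, 2009, 2169-2174.

[3] I. Karafyllis, T. Ahmed-Ali and F. Giri, "Sampled-Data Observers for 1-D Parabolic PDEs with Non-Local Outputs", *Systems and Control Letters*, 133, 2019, 104553.

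[4] A. Azouani, E. Olson and E. S. Titi, "Continuous Data Assimilation Using General Interpolant Observables", *Journal of Nonlinear Science*, 24, 2014, 277-304.

[5] C. Foias, C. F. Mondaini and E. S. Titi, "A Discrete Data Assimilation Scheme for the Solutions of the Two-Dimensional Navier-Stokes Equations and Their Statistics", *SIAM Journal on Applied Dynamical Systems*, 15, 2016, 2109-2142.

[6] E. Lunasin and E. S. Titi, "Finite Determining Parameters Feedback Control for Distributed Nonlinear Dissipative Systems - A Computational Study", arXiv:1506.03709.

[7] H. Lhachemi, "Local Output Feedback Stabilization of a Nonlinear Kuramoto-Sivashinsky Equation", arXiv:2112.07568.

[8] L. Chen, Z.-J. Han and K. Liu, "Quantitative Rapid Observer-Based Feedback Stabilization of the Kuramoto-Sivashinsky Equation over General Domain", arXiv:2612.07375.

[9] C. Foias and I. Kukavica, "Determining Nodes for the Kuramoto-Sivashinsky Equation", *Journal of Dynamics and Differential Equations*, 7, 1995, 365-373.

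[10] V. Kalantarov, A. Kostianko and S. Zelik, "Determining Functionals and Finite-Dimensional Reduction for Dissipative PDEs Revisited", arXiv:2111.04125.

[11] H. J. Sussmann, "Single-Input Observability of Continuous-Time Systems", *Mathematical Systems Theory*, 12, 1979, 371-393.

[12] V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli and U. Serres, "Exponential Stabilizability and Observability at the Target Imply Semiglobal Exponential Stabilizability by Templated Output Feedback", arXiv:2401.07587.

[13] A. A. Agrachev and A. V. Sarychev, "Navier-Stokes Equations: Controllability by Means of Low Modes Forcing", *Journal of Mathematical Fluid Mechanics*, 7, 2005, 108-152.

[14] M. Hairer and J. C. Mattingly, "Ergodicity of the 2D Navier-Stokes Equations with Degenerate Stochastic Forcing", *Annals of Mathematics*, 164, 2006, 993-1032.

[15] S. Kuksin, V. Nersesyan and A. Shirikyan, "Exponential Mixing for a Class of Dissipative PDEs with Bounded Degenerate Noise", *Geometric and Functional Analysis*, 30, 2020, 126-187.

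[16] M. Efendiev, A. Miranville and S. Zelik, "Exponential Attractors for a Nonlinear Reaction-Diffusion System in $\mathbb R^3$", *Comptes Rendus de l'Académie des Sciences, Série I*, 330, 2000, 713-718.

[17] F.-X. Le Dimet and O. Talagrand, "Variational Algorithms for Analysis and Assimilation of Meteorological Observations: Theoretical Aspects", *Tellus A*, 38, 1986, 97-110.

[18] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger and M. A. Müller, "A Lyapunov Function for Robust Stability of Moving Horizon Estimation", *IEEE Transactions on Automatic Control*, 68, 2023, 7466-7481.

[19] R. Temam, *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd Edition, Springer, 1997.

[20] B. Nicolaenko, B. Scheurer and R. Temam, "Some Global Dynamical Properties of the Kuramoto-Sivashinsky Equations: Nonlinear Stability and Attractors", *Physica D*, 16, 1985, 155-183.

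[21] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Springer, 1981.
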